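# A Wiener–Poisson Factorisation and Exact Simulation of the Weakly Coupled Φ⁴₃ Field in Infinite Volume

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an algorithm for the exact simulation of the Euclidean $\Phi^4_3$ field on the whole of $\mathbf R^3$, for every coupling constant below an absolute threshold. It returns the averages of the field against any finite collection of test functions with smooth, compactly supported Fourier transforms. The output carries no error from a lattice, an ultraviolet cutoff or a finite box, and the expected number of real-arithmetic operations is finite. The method rests on a factorisation of the renormalised measure into Brownian and Poisson components with a non-negative, local killing rate. A recursive rejection sampler then imposes survival throughout space while examining only finitely many variables.

**Keywords** Exact simulation · Rejection sampling · Euclidean field theory · Renormalisation · Infinite volume

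**AMS Subject Classification** 65C05 · 81T08 · 60G60

## 1 Introduction

In this paper we give an exact and a.s. finite construction of an interacting quantum field on $\mathbf R^3$.

Our starting point is the work of Beskos, Papaspiliopoulos and Roberts (2008). They express the law of a scalar diffusion as a Brownian proposal, conditioned on the event that a Poisson process has no points below the graph of a potential. Layers which confine the proposed path make this event decidable in finitely many steps. Their method needs a density with respect to a Gaussian measure, a potential which is bounded below, and a bounded index set.

The natural three-dimensional counterpart of such a law is the $\Phi^4_3$ measure, and on $\mathbf R^3$ it has none of these properties. Even on a torus it is singular with respect to the free field (Barashkov and Gubinelli 2021). Its renormalised potential has no lower bound uniform in the cutoff. In infinite volume, a global acceptance test would succeed with probability zero.

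We first define the measure. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\mathcal C$ be the kernel of $(1-\Delta)^{-1}$ on $\mathbf R^3$. Fix a smooth radial function $\zeta:\mathbf R^3\to[0,\pi/2]$, given piecewise by elementary formulae, which equals $0$ for $|k|\le 1/2$ and $\pi/2$ for $|k|\ge1$. Define kernels $a_i$ by

$$\hat a_0(k)=\frac{\cos\zeta(k)}{\langle k\rangle},\qquad \hat a_i(k)=\frac{\cos\zeta(2^{-i}k)\,\sin\zeta(2^{1-i}k)}{\langle k\rangle},\quad i\ge1 .$$

Then $\mathcal C=\sum_i a_i*a_i$, and $\mathcal C_T=\sum_{i<T}a_i*a_i$ is a smooth frequency cutoff of $\mathcal C$.

For integers $T,M\geq1$, periodise $\mathcal C_T$ on the torus $\mathbf T_M=\mathbf R^3/M\mathbf Z^3$ and let $\mathbb G_{T,M}$ be the centred Gaussian law with this covariance. The usual renormalised approximations, with coupling $\lambda>0$, are

$$\frac{d\nu_{T,M}}{d\mathbb G_{T,M}}(\phi)\propto\exp\Big\{-\int_{\mathbf T_M}\big(\lambda\phi^4-6\lambda\,\mathcal C_T(0)\phi^2+\delta\phi^2\big)dx\Big\},\qquad \delta=48\lambda^2\int_{\mathbf T_M}\mathcal C_T^3\,dx. \tag{1}$$

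We regard $\phi$ as a periodic distribution on $\mathbf R^3$. The aim is to simulate $\phi(f)=(\phi(f_1),\dots,\phi(f_d))$ in the limit $T,M\to\infty$, under the following conditions.

(C₁) The functions $f_1,\dots,f_d$ are real and linearly independent, and their Fourier transforms are smooth and compactly supported.

(C₂) These transforms can be evaluated pointwise. Bounds on their supports and derivatives are known, and so is the free covariance matrix $\int f_p\,(\mathcal C*f_{p'})\,dx$.

As is customary in exact simulation, we work with real numbers. An *operation* is an arithmetic step, a comparison, an integer part, a memory access, a uniform draw, or an evaluation of an elementary function, of the normal distribution function or of $\hat f$.

**Theorem 1** *There is an absolute constant $\lambda_0>0$ such that the following hold for $0<\lambda\le\lambda_0$.*

1. *As $T,M\to\infty$ in any manner, the finite-dimensional distributions of $\nu_{T,M}$ converge to those of a probability measure $\nu$ on $\mathcal S'(\mathbf R^3)$. Under* (C₁), *the law of $\phi(f)$ converges in total variation.*
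2. *Under* (C₁)–(C₂), *the algorithm of Section 4.2 returns a vector whose law is exactly that of $\phi(f)$ under $\nu$. Its expected number of operations is finite.*

The threshold $\lambda_0$ does not depend on $f$. Thus a fixed theory can be sampled at arbitrarily fine scales and over arbitrarily large distances, although the cost depends on $f$. The existence of the weakly coupled infinite-volume theory is classical (Feldman and Osterwalder 1976; Magnen and Sénéor 1976). Part 1 serves to identify the output, and part 2 is the contribution of the paper. The proof uses no earlier construction of the field.

Exact simulation of diffusions, which goes back to Beskos and Roberts (2005), now covers multivariate elliptic equations (Blanchet and Zhang 2020), with finite expected cost (Blanchet, Jin and Liu 2026). In infinite volume there are exact samplers for point processes and spin systems (Fernández, Ferrari and Garcia 2002; Anand and Jerrum 2022), in which no renormalisation arises. Lattice approximations of $\Phi^4_3$ are known to converge (see Hairer and Matetski 2018), but each of them is biased. We know of no earlier exact sampler for a renormalised interacting field in infinite volume.

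Several ingredients have antecedents. The perturbative estimates follow Polchinski (1984). Expanding to high order and discarding positive interaction where the field is large is the strategy of Benfatto et al. (1980). Proposals with a drift in the scale variable appear in Barashkov and Gubinelli (2021). Approximate flow equations are used by Duch, Gubinelli and Rinaldi (2023) and by Gubinelli and Meyer (2024). We also use branching estimators (see Henry-Labordère, Tan and Touzi 2014) and the record-breaking Gaussian coefficients of Blanchet, Chen and Dong (2017). Our local sampler is related to partially recursive acceptance–rejection (see Huber 2016). What we add is a representation with a non-negative killing rate whose large values are tied to individual Gaussian coefficients, together with a sampler which can use it.

The paper is organised as follows. Section 2 establishes the factorisation. Section 3 introduces layers and converts the killing into local tests. Section 4 presents the algorithm and proves Theorem 1. Section 5 discusses limitations.

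Throughout, $C$ denotes absolute constants. Constants $C_f$ may depend on $\lambda$ and $f$, but not on $T$ or $M$. We decrease $\lambda_0$ finitely many times.

## 2 The Wiener–Poisson Factorisation of $\nu_{T,M}$

Unless stated otherwise, $T$ and $M$ are finite and large. Integrals and the inner product $(\cdot,\cdot)$ are over $\mathbf T_M$, and kernels and test functions are periodised. A function has *band* $\Lambda$ if its Fourier transform is supported in $\{|k|\le\Lambda\}$.

### 2.1 The Gaussian Part of the Proposal

The time variable will be the logarithm of the frequency. For $t\ge0$ set

$$\Lambda=2^t,\qquad \tau=\Lambda/\lambda,\qquad L=\Lambda^{1/2}\tau^{1/10}.$$

We attach a time subscript when needed. With $\varrho=\frac35\log2$,

$$\Lambda=L^2\tau^{-1/5},\qquad \lambda L^2\Lambda^{-2}=\tau^{-4/5},\qquad \lambda L^4\le\tau^{12/5},\qquad \dot L=\varrho L. \tag{2}$$

Let $q_t=\mathbb I[t<T]\,a_{\lfloor t\rfloor}*a_{\lfloor t\rfloor}$ and $c_t=\int_0^tq_s(0)\,ds$. From independent standard Brownian motions on $[0,1]$, form

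$$G^0_t(x)=\sum_{i<T}\ \sum_{x'\in2^{-i}\mathbf Z^3/M\mathbf Z^3}2^{-3i/2}a_i(x-x')\,B_{i,x'}\big((t-i)_+\wedge1\big). \tag{3}$$

Since $a_i$ has band $2^i$, Poisson summation shows that $G^0$ is a martingale with covariance rate $q_t(x-x')$. Also $G^0_t$ has band $\Lambda$, and $G^0_T\sim\mathbb G_{T,M}$.

After a linear transformation, we may assume that $\phi(f)$ has identity covariance under the free field on $\mathbf R^3$. On the torus we restore this property by a further linear transformation, which tends to the identity as $M\to\infty$. Put $e=\mathcal C*f$.

Let $t_*\geq1$ be an integer such that $f$ has band $2^{t_*-2}$. It will be increased later, and we take $T\ge t_*$. Then $q_t*f=0$ for $t\ge t_*$. Draw $y\sim N(0,2I_d)$ independently of the Brownian motions, and set

$$w=y-G^0_{t_*}(f),\qquad G_t=G^0_t+\mathbb I[t\ge t_*]\,w\cdot e,\qquad \eta_t=G_t/L_t. \tag{4}$$

The jump at $t_*$ replaces the coordinates to be returned by the explicit variable $y$.

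We shall truncate $\eta$ with the odd $C^3$ function $\theta$ defined by

$$\theta'(r)=\big(1-(|r|-1)_+^{239}\big)_+^3 .$$

Thus $\theta(r)=r$ on $[-1,1]$ and $|\theta|\le2$. Let $S=S_t$ be the convolution operator with symbol $\cos\zeta(k/2\Lambda)$. Its range has band $2\Lambda$. On functions of band $\Lambda$ we have $S=1$ and $\dot S=0$.

### 2.2 Unbiased Estimators

A *plan* at time $t$ is a random procedure which produces a coefficient $\omega$ and a list of $n\ge1$ factors. Each factor, evaluated at a point $x$, is a number in $[-1,1]$ of one of two kinds:

- a *field factor* $\theta(\eta_s(x+z))/2$ or $\theta'(\eta_s(x+z))$, with $s\le t$;
- a *kernel factor*, which is a normalised value of one of the deterministic kernels specified below.

The law of the procedure does not depend on $x$, $G$, $T$ or $M$. These enter only through the values of the factors. The value of the plan is $\omega$ times the product of its factors, or zero if the procedure does not stop.

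We write $\|F\|\le\beta$ if, given $G$, the number $F(x)$ is the mean value of a plan for which $|\omega|\le\beta2^{-n}$ always. In particular $|F|\le\beta$. Plans are combined by the following rules.

- For a product, run independent plans. For a finite sum, choose a term at random.
- For a time integral whose integrand has a bound exponential in time, draw the time from the normalised bound.
- For convolution with $\Lambda^3K(\Lambda\,\cdot)$, where $\hat K$ lies in a bounded subset of $C_c^\infty(\mathbf R^3)$, draw $z\in\mathbf R^3$ from the Cauchy density proportional to $\langle\Lambda z\rangle^{-4}$. Multiply the coefficient by $C\langle\Lambda z\rangle^{-2}$, and append a kernel factor proportional to $\langle\Lambda z\rangle^6K(\Lambda z)$.

The last rule applies to $S$, $\dot S$ and $\Lambda^2q_t$. We also allow the kernel factor $q_t(z)/(C\Lambda)$, so that $\|c_t\|\le C\Lambda$.

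Every application of a rule lists a factor, equal to $1$ if necessary, before starting any other plan. This changes bounds by constants, and ensures that listing $n$ factors takes $O(n)$ operations.

If $\|F\|\le\beta$, then

$$F=\beta\sum_{n\ge1}2^{-n}\,\mathrm E[\Theta_n],\qquad |\Theta_n|\le1. \tag{5}$$

Here $\Theta_n$ is $2^n/\beta$ times the value of the plan if it stops with exactly $n$ factors, and is zero otherwise. Its list of factors can be drawn in $O(n)$ operations, because a longer run can be abandoned.

### 2.3 The Perturbative Potential

For a functional $\Psi$, write $\Delta_t\Psi=\iint q_t(x-x')\nabla^2\Psi(x,x')\,dx\,dx'$. We omit the constant terms of polynomials and read identities between them modulo constants.

Set $U^1_t(\varphi)=\lambda\int(\varphi^4-6c_t\varphi^2)\,dx$, so that $(\partial_t+\frac12\Delta_t)U^1=0$. For $2\le j\le28$, solve

$$\Big(\partial_t+\frac12\Delta_t\Big)U^j=\frac12\sum_{j'+j''=j}(\nabla U^{j'},q_t*\nabla U^{j''}),\qquad U^j_T(\varphi)=\mathbb I[j=2]\;\delta\!\int\varphi^2dx. \tag{6}$$

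The solution $U^j$ is an even polynomial of degree at most $2j+2$. Its homogeneous parts $U^{j,p}$ are found by increasing $j$ and, for each $j$, decreasing $p$. Put $U=\sum_{j\le28}U^j$. For $t\ge T$, $U_t$ is the potential in Eq. 1.

We say that a homogeneous polynomial of degree $p$ has *weight $\beta$ at time $t$* if, on functions of band $2\Lambda$, it equals

$$\int\mathrm E\Big[\omega\,\kappa\prod_{i=1}^p\varphi(x+z_i)\Big]dx,\qquad\text{with}\quad |\omega|\,\big\langle\Lambda\max_i|z_i|\big\rangle^2\le\beta. \tag{7}$$

Here $\omega$ and the offsets $z_i\in\mathbf R^3$ are produced by a plan of bounded length. All its factors are kernel factors independent of $x$, and $\kappa$ is their product. A representation at time $s\ge t$ is also one at time $t$.

**Proposition 1** *The polynomial $U^{j,p}_t$ has weight $C\lambda L^{4-p}\tau^{-4(j-1)/5}$ at time $t$.*

*Proof* The case $j=1$ follows from Eq. 2. For $j\ge2$, write Eq. 6 as $\partial_tU^{j,p}=-\Sigma_t$, and argue by induction.

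The source $\Sigma_t$ contains $\frac12\Delta_tU^{j,p+2}$. In Eq. 7, this operation replaces two values of $\varphi$ by $q_t(z_i-z_{i'})$, which multiplies the weight by $C\Lambda\le CL^2$.

Each remaining term joins two representations, of degrees $p'+p''=p+2$, by a convolution with $q_t$. Offsets add, and $\langle z+z'\rangle\le\sqrt2\langle z\rangle\langle z'\rangle$. The resulting weight is therefore at most $C\Lambda^{-2}$ times the product of the two weights.

By Eq. 2, $\Sigma_t$ has weight

$$\beta_t=C\lambda L^{4-p}\tau^{-4(j-1)/5}\ \propto\ 2^{\,t\{3(4-p)-4(j-1)\}/5}.$$

Unless $(j,p)=(2,2)$ the exponent is negative, and $U^{j,p}_t=\int_t^\infty\Sigma_s\,ds$ has the required weight.

For $(j,p)=(2,2)$ we have $\beta_t\propto2^{2t/5}$. Itô's isometry gives

$$U^2_0(\varphi)=\delta\int\varphi^2dx-\tfrac12\operatorname{Var}U^1_T(\varphi+G^0_T).$$

By the Hermite expansion, the quadratic part of the variance is $96\lambda^2(\varphi,\mathcal C_T^3*\varphi)$. The choice of $\delta$ thus means that $U^{2,2}_0$ vanishes on constant functions. With $\sigma_s=\Sigma_s(1)/M^3$, it follows that

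$$U^{2,2}_t(\varphi)=\int_t^\infty\Big\{\Sigma_s(\varphi)-\sigma_s\!\int\varphi^2dx\Big\}ds-\int_0^t\sigma_s\,ds\int\varphi^2dx. \tag{8}$$

Since $\sigma_s=\mathrm E[\omega\kappa]$, the last term has weight $C\beta_t$. With $z=z_2-z_1$, the expression in braces is

$$\mathrm E\Big[\omega\kappa\int\varphi(x)\big\{\tfrac12\varphi(x+z)+\tfrac12\varphi(x-z)-\varphi(x)\big\}dx\Big],$$

and $|\omega|\Lambda_t^2|z|^2\le C\beta_s2^{-2(s-t)}$.

If $\Lambda_t|z|>1$, we keep the three terms separately. If $\Lambda_t|z|\le1$, we write the second difference, on band $2\Lambda_t$, as convolution with the symbol $(\cos(k\cdot z)-1)\cos\zeta(k/4\Lambda_t)$. This is $\Lambda_t^2|z|^2$ times a symbol to which the convolution rule applies. Both cases give weight $C\beta_s2^{-2(s-t)}$ at time $t$. Integration over $s\ge t$ completes the proof. □

### 2.4 The Drift

Let $g(r)=\int_0^r4\theta^3$. For $G,Y$ of band $\Lambda$, put $\eta=G/L$ and $u=S\theta(\eta)$, and define

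$$V_t(G,Y)=U_t(Lu+Y)+\lambda L^4\int\{g(\eta)-u^4\}\,dx. \tag{9}$$

If $|\eta|\le1$ everywhere, then $V_t(G,Y)=U_t(G+Y)$.

We compute derivatives of $U$ from Eq. 7, and suppress the argument $\eta$ of $\theta$. Set

$$P=\nabla U_t(Lu+Y),\qquad Q=P-4\lambda L^3u^3,\qquad A=4\lambda L^3\theta^3+\theta'SQ .$$

Then $P$ and $A$ are the gradients of $V_t$ in $Y$ and $G$ respectively. Each term of $Q$ contains $Y$ or $c_t$, or has order $j\ge2$. Hence, by Proposition 1,

$$\|Y\|\le L\tau^{-1/5}\quad\Longrightarrow\quad\|P\|,\|A\|\le C\lambda L^3,\qquad\|Q\|\le C\lambda L^3\tau^{-1/5}. \tag{10}$$

The proposal is $X_t=G_t+Y_t$, where $G$ is given by Eq. 4 and

$$Y^0_t=-\int_0^tq_s*A_s(G_s,Y_s)\,ds,\qquad Y_t=Y^0_t-\mathbb I[t\ge t_*]\,Y^0_{t_*}(f)\cdot e. \tag{11}$$

**Proposition 2** *For $\lambda\le\lambda_0$ and $t_*$ large enough, Eq. 11 has a unique solution. It is adapted, and $\|Y^0_t\|\le C\lambda^{7/10}$, $\|Y_t\|\le L\tau^{-1/5}$.*

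*Proof* Suppose the occurrences of $Y$ on the right of Eq. 11 have plans with the stated bound. By Eqs. 2 and 10,

$$\|Y^0_t\|\le C\int_0^\infty L_s\tau_s^{-4/5}ds\le C\lambda^{7/10}.$$

The correction at $t_*$ equals

$$\int_{[-M/2,M/2]^3}e(x)\cdot f(x+z)\,Y^0_{t_*}(x+z)\,dz.$$

On this domain $\langle z\rangle^4|e(x)||f(x+z)|\le C_f$. We draw $z$ from the Cauchy density and use the normalised ratio, with the indicator of the domain, as a kernel factor. The correction then has bound $C_f$, independently of $t_*$.

Since $L\tau^{-1/5}=\Lambda^{2/5}\lambda^{1/10}$, the assumed bound on $Y$ is reproduced when $\lambda$ is small and $t_*$ is large.

Now define the plan for $Y$ recursively by Eq. 11. Induction on the number of factors proves the coefficient bound on every run which stops. A run fails to stop exactly when one of its finitely many sub-plans does, so assigning the value zero to such runs respects the recursion. The mean value therefore solves Eq. 11.

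On each side of $t_*$, Eq. 11 is a finite-dimensional differential equation which is polynomial in $Y$. Its solution is therefore unique and adapted. □

### 2.5 The Killing Rate

The role of the drift functional of Beskos et al. (2008) is played by

$$R_t=\partial_tV_t+\tfrac12\Delta_tV_t+\tfrac12(A,q_t*A)-(P,q_t*A), \tag{12}$$

where $\Delta_t$ acts on $G$. Introduce the functions

$$\gamma=4g-rg',\qquad D_1=\theta-r,\qquad D_2=\theta'-1,\qquad D_3=\theta'',\qquad D_4=\theta-r\theta'.$$

They are Lipschitz in $r$ and vanish on $[-1,1]$.

**Proposition 3** *Up to a deterministic function of $t$ which vanishes for $t>T$,*

$$R_t=\int\Big\{F_0+\lambda L^4\Big(\varrho\,\gamma(\eta)+\sum_{I=1}^4D_I(\eta)F_I\Big)\Big\}dx,$$

*where $\|F_0\|\le C_0\tau^{-20}$ for an absolute constant $C_0$, and $\|F_I\|\le C\tau^{-1/5}$ for $1\le I\le4$.*

*Proof* Let $R^0=\partial_tU+\frac12\Delta_tU-\frac12(P,q_t*P)$, evaluated at $Lu+Y$. By Eq. 6,

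$$R^0=-\frac12\sum_{j',j''\le28,\ j'+j''>28}(\nabla U^{j'},q_t*\nabla U^{j''})$$

up to a constant. Its integrand $F_0$ satisfies $\|F_0\|\le C\lambda L^4\tau^{-112/5}\le C\tau^{-20}$.

Because $\eta$ has band $\Lambda$, at fixed $G$ we have

$$u-\theta=(S-1)D_1,\qquad \partial_t(Lu)=L\dot SD_1+\varrho LSD_4 .$$

Let $\mathcal H$ be the Hessian of $\varphi\mapsto U_t(\varphi+Y)-\lambda\int\varphi^4$ at $Lu$, smoothed by $S$ in both variables. Put $Z=q_t*(A-P)$. The chain rule gives

$$\begin{aligned}R_t-R^0={}&\varrho\lambda L^4\!\int\gamma\,dx+L(\dot SQ,D_1)+\varrho L(SQ,D_4)+\frac{q_t(0)}{2L}(SQ,D_3)\\&+6\lambda q_t(0)L^2\!\int(\theta^2\theta'-u^2)\,dx\\&+\frac12\iint\mathcal H(x,x')\,q_t(x-x')\{\theta'(x)\theta'(x')-1\}\,dx\,dx'+\frac12(Z,A-P).\end{aligned}$$

Each of the last three terms also contains a factor $D_I$. First,

$$\int(\theta^2\theta'-u^2)\,dx=(\theta^2,D_2)-\big((S-1)(u+\theta),D_1\big).$$

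Second, by symmetry, $\theta'(x)\theta'(x')-1$ may be replaced by $D_2(x)\{1+\theta'(x')\}$ in the double integral. Third, since $SZ=Z$,

$$(Z,A-P)=(Z\,SQ,D_2)-4\lambda L^3\big((S-1)[(\theta^2+\theta u+u^2)Z],D_1\big).$$

Now collect the coefficient of each $D_I(\eta(x))$. We have $\|Q\|\le C\lambda L^3\tau^{-1/5}$ and $\|Z\|\le CL\tau^{-4/5}$. A value of $q_t$ contributes $C\Lambda=CL^2\tau^{-1/5}$. Integration against $\mathcal H(x,\cdot)$ contributes $C\lambda L^2$, by differentiating Eq. 7 twice. Every coefficient therefore has a plan with bound $C\lambda L^4\tau^{-1/5}$. □

The term in $\gamma$ records the positive quartic energy which is restored as the truncation level rises. It dominates the other terms up to a negligible error, as we now show.

For $r\ge1$ we have $D_4'=-r\theta''\ge-\theta''$, so $D_4\ge1-\theta'$. Also $\gamma'=12\theta^2D_4$. With $s=(|r|-1)_+$, this gives

$$\gamma(r)\ge C^{-1}\min(s^{240},s),\qquad |D_I(r)|\le C\min(s^{238},s).$$

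For $0<\varepsilon\le1$, distinguishing $s^2\ge\varepsilon$ from $s^2<\varepsilon$ shows that

$$\varepsilon\min(s^{238},s)\le\min(s^{240},s)+\varepsilon^{120}.$$

Consequently, for $\lambda\le\lambda_0$,

$$\lambda L^4\{\varrho\gamma-C\tau^{-1/5}|D_I|\}\ge-C\tau^{12/5-24}\ge-\tau^{-20}. \tag{13}$$

Let $\chi(r)=\min\{1,(2|r|-1)_+\}$, and define the small-field and large-field rates

$$K^{\rm s}=F_0+\tau^{-20}\{C_0+1-\chi(\eta)\},\qquad K^{\rm l}=\lambda L^4\Big(\varrho\gamma(\eta)+\sum_ID_I(\eta)F_I\Big)+\tau^{-20}\chi(\eta).$$

Apply Eq. 5, choosing $I$ uniformly at random. Each rate then takes the form $K=\sum_n2^{-n}\mathrm E[K_n]$. By Eq. 13, *every realisation* satisfies

$$0\le K^{\rm s}_n\le C\tau^{-20},\qquad 0\le K^{\rm l}_n\le C\tau^3(1+|\eta|)\,\mathbb I[|\eta|>1/2]. \tag{14}$$

It remains to account for the jump at $t_*$. The jump of $V$ is

$$J=\int_0^1\big\{(A^s,w\cdot e)-(P^s,Y^0_{t_*}(f)\cdot e)\big\}\,ds,$$

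where $A^s,P^s$ are evaluated along the segment between the two values of $(G,Y)$. Allowing field factors on this segment, $J$ is affine in $w$, with coefficients which have plans with bound $C_f$. Hence, for a sufficiently large constant $C_f'$,

$$H=C_f'+J+\tfrac12|w-Y^0_{t_*}(f)|^2$$

can be written as

$$H=\sum_n2^{-n}\mathrm E[H_n],\qquad 0\le H_n=C_f'+\tfrac12|w|^2+C_f\,w_I\Theta_n\le C_f''(1+|w|^2). \tag{15}$$

Here $w_0=1$ and $I$ is uniform on $\{0,\dots,d\}$.

Let $\Phi$ be a unit rate Poisson process on $[0,\infty)\times\mathbf T_M\times[0,\infty)$, independent of the proposal. Let $\Gamma$ be the event that $\Phi$ has no point below the graph of $K^{\rm s}+K^{\rm l}$ and that an independent standard exponential variable exceeds $H$.

**Theorem 2** (Wiener–Poisson factorisation) *Let $\lambda\le\lambda_0$ and assume* (C₁), *with $t_*$, $T$ and $M$ as above. Conditionally on $\Gamma$, the field $X_T$ has law $\nu_{T,M}$. Moreover $X_T(f)=y$.*

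*Proof* Let $\mathbb P$ be the law of the Brownian motions and $y$. As $A$ is bounded on $[0,T]$, the formula

$$\frac{d\mathbb W}{d\mathbb P}=\exp\Big\{\int_0^T(A,dG^0_t)-\frac12\int_0^T(A,q_t*A)\,dt\Big\}$$

defines a probability measure. By Girsanov's theorem, under $\mathbb W$ the field $X^0=G^0_T+Y^0_T$ has law $\mathbb G_{T,M}$ and is independent of $y$. Also

$$X_T=\{X^0-X^0(f)\cdot e\}+y\cdot e .$$

This gives $X_T(f)=y$. The expression in braces is independent of $(X^0(f),y)$.

Weighting $\mathbb W$ by $\exp\{-\frac12|y-X^0(f)|^2\}$ changes the marginal law of $y$ to $N(0,I_d)$. Under this weighting $X_T\sim\mathbb G_{T,M}$. A further weighting by $e^{-U_T(X_T)}$ gives $X_T\sim\nu_{T,M}$.

For $t\ge T$ the pair $(G_t,Y_t)$ is constant, while $L_t\to\infty$. Thus $V_t(G_t,Y_t)=U_T(X_T)$ for all large $t$. Since $V_0=0$, Itô's formula yields

$$e^{-U_T(X_T)}\frac{d\mathbb W}{d\mathbb P}=\exp\Big\{-J-\int_0^\infty R_t\,dt\Big\}.$$

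Finally, $y-X^0(f)=w-Y^0_{t_*}(f)$. By Proposition 3, the total weight with respect to $\mathbb P$ is proportional to

$$\exp\Big\{-H-\int_0^\infty\!\!\int(K^{\rm s}+K^{\rm l})\,dx\,dt\Big\}.$$

This is the conditional probability of $\Gamma$ given the proposal. □

The theorem also holds with no test functions, in which case the jump and $H$ are omitted.

## 3 Layers and Local Tests

The rate $K^{\rm l}$ is unbounded, and both rates depend on the noise everywhere. In this section we replace $\Gamma$ by a sparse family of tests, each of which examines finitely many variables.

### 3.1 The Layered Gaussian Field

Expand each Brownian motion in Eq. 3 in the Lévy–Ciesielski basis. Generation $h=0$ is the linear function. Generation $h\ge1$ consists of $2^{h-1}$ tents with disjoint interiors and heights at most $2^{-h/2}$. We obtain independent standard normal *coordinates* $\xi_\alpha$, each with a level $i$, a generation $h$ and a location $x_\alpha$. Assign them the thresholds

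$$b_\alpha=(2^i/\lambda)^{1/40}\,2^{h/8}.$$

A *site* is a point $v\in\mathbf Z^3/M\mathbf Z^3$. It holds the coordinates located in $v+[0,1)^3$.

To preserve translation invariance, give every site $d$ extra coordinates, with $i=h=0$, location $v$ and threshold $b_*\ge\lambda^{-1/40}$. Those at the origin are $y/\sqrt2$, and the others are unused. We choose $b_*$ in Proposition 5, and choose $t_*$ afterwards.

Equation 4 now reads $G_t(x)=\sum_\alpha\xi_\alpha\psi_\alpha(t,x)$. With distances measured on the torus,

$$\sum_\alpha b_\alpha\,2^{h/4}\langle x-x_\alpha\rangle^{102}\,|\psi_\alpha(t,x)|\le L\tau^{-1/20}. \tag{16}$$

Indeed, by the rapid decay of the $a_i$, the contribution of $G^0$ is at most

$$C\sum_{i\le t}2^{i/2}(2^i/\lambda)^{1/40}\sum_h2^{-h/8}\le CL\tau^{-3/40}.$$

For small $\lambda$ this is at most half the right side of Eq. 16. The jump involves only generation zero and a set of levels fixed by $f$. Its coefficients decay rapidly in both $x$ and $x_\alpha$, so it contributes at most a constant independent of $t_*$. This is at most the other half once $t_*$ is large.

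An *exceedance* is a pair $(\alpha,r)$ with $\xi_\alpha=r$ and $|r|>b_\alpha$. It *covers* $x$ if $|x-x_\alpha|\le|r|^{1/2}$. The exceedance with the largest $|r|$ among those covering $x$ is the *owner* of $x$. Let $r^*(x)$ be this largest value, or $1$ if there is none.

A coordinate which is not an exceedance covering $x$ satisfies $|\xi_\alpha|\le b_\alpha\langle x-x_\alpha\rangle^2$. Equation 16 therefore has two consequences. The first is the bound

$$|\eta_t(x)|\le\tau^{-1/20}\,r^*(x). \tag{17}$$

The second is that $\eta_t(x)$ is determined to within $2^{-l}$ by the exceedances covering $x$ together with the coordinates satisfying

$$|x-x_\alpha|\le2^{l/100},\qquad h\le4l. \tag{18}$$

At most $C_f\Lambda^3(l+1)2^{3l/100}$ of the latter contribute at time $t$.

The same holds along the segment used for $J$. The same argument, with $x=0$, gives $|w|\le C_fr^*(0)$ and determines $w$ to within $C_f2^{-l}$.

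### 3.2 Tests

Let $K_n$ be one of the variables in Eqs. 14 and 15. Evaluate each of its factors, and $\eta$ or $w$, with error of order $2^{-l-n}$, using Eq. 18. Since $n2^{-n}\le1$, we obtain approximations $K_{n,l}$, $l\ge1$, with

$$0\le K_n\le\bar K,\qquad |K_n-K_{n,l}|\le\bar K2^{-l}.$$

The bound $\bar K$ is as follows.

- For $K^{\rm s}$, take $\bar K=C\tau^{-20}$.
- By Eqs. 14 and 17, $K^{\rm l}(t,x)$ vanishes unless $x$ has an owner $(\alpha,r)$ and $\tau\le(2|r|)^{20}$. In that case take $\bar K=|r|^{62}$. This absorbs the constants, since $|r|\ge\lambda^{-1/40}$.
- For $H$, take $\bar K=C_f\,r^*(0)^2$.

Put $K^-_{n,0}=0$ and $K^-_{n,l}=\max_{l'\le l}(K_{n,l'}-\bar K2^{-l'})_+$. These numbers increase to $K_n$, and their $l$-th increment is at most $4\bar K2^{-l}$.

A *test of order $(n,l)$* consists of a draw of the plan for $K_n$ and an independent uniform variable. It *fails* if that variable is less than

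$$\frac{K^-_{n,l}-K^-_{n,l-1}}{4\bar K2^{-l}}.$$

If tests of order $(n,l)$ arrive with Poisson intensity $4\bar K2^{-n-l}$, then failures arrive with total intensity exactly $\sum_n2^{-n}\mathrm E[K_n]$.

A test *reads* the sites within distance $2^{(n+l)/100}+2$ of its location and of the points in its field factors. The location of a test for $H$ is the origin. We record these sites as a list, with repetitions, padded to a deterministic length at most $C2^{(n+l)/10}$. The *size* of a test at time $t$ is $\Lambda^42^{(n+l)/10}$.

### 3.3 The Process of Objects

Give every coordinate an independent *base value*, drawn from the standard normal law $\mathsf N$ conditioned on $[-b_\alpha,b_\alpha]$. Independently, take a Poisson process of *objects*, whose intensity we denote by $m$. There are two kinds.

1. Tests for $K^{\rm s}$, with intensity $4\bar K2^{-n-l}\,dt\,dx$.
2. Exceedances $(\alpha,r)$, with intensity $\mathbb I[|r|>b_\alpha]\,\mathsf N(dr)/\mathsf N[-b_\alpha,b_\alpha]$. Each carries its own Poisson process of tests for $K^{\rm l}$, with intensity $4|r|^{62}2^{-n-l}\,dt\,dz$ on $\{\tau\le(2|r|)^{20},\ |z|\le|r|^{1/2}\}$. Such a test is located at $x=x_\alpha+z$. It is ignored unless $z\in[-M/2,M/2)^3$ and its exceedance owns $x$.

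An exceedance replaces the base value of its coordinate. It fails if one of its tests fails. Any object which sees two exceedances on the same coordinate, counting itself, is also declared to fail.

An exceedance *writes* the sites at sup-distance at most $\lceil|r|^{1/2}\rceil$ from its own. It reads those sites and all sites read by its tests. Its size is $r^2$ plus the sizes of its tests. An object of the first kind writes nothing.

Denote the two lists of an object $o$ by $\mathrm{wr}(o)$ and $\mathrm{rd}(o)$, and count repetitions in their lengths. By construction:

(L) Whether $o$ fails depends only on $o$, on the base values at the sites it reads, and on the objects which write a site it reads.

For a set $\mathbb D$ of sites, a *configuration on $\mathbb D$* consists of the base values in $\mathbb D$ and the objects which read only sites in $\mathbb D$. Let $\mu_{\mathbb D}$ be its law, conditioned on no object of this configuration failing. The total intensity on the torus is finite, by Proposition 5 below, so the conditioning event has positive probability.

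**Proposition 4** *When $\mathbb D$ is the whole torus, the law of the coordinates under $\mu_{\mathbb D}$ has density proportional to $\exp\{-\iint(K^{\rm s}+K^{\rm l})\,dx\,dt\}$ with respect to the product normal law.*

*Proof* Condition first on having at most one exceedance per coordinate. The cases of none and one have relative weights $1$ and $\mathsf N(|r|>b_\alpha)/\mathsf N[-b_\alpha,b_\alpha]$. Hence the coordinates are independent standard normals. Given them, the failing tests form a Poisson process of intensity $K^{\rm s}+K^{\rm l}$, because only the owner of $x$ contributes tests for $K^{\rm l}$ at $x$. □

For a site $v$, define

$$m_v(do)=e^{|\mathrm{wr}(o)|}\,\mathbb I[v\in\mathrm{rd}(o)]\,m(do).$$

This measure, like the plans, also makes sense for $T=M=\infty$.

**Proposition 5** *For $\lambda\le\lambda_0$ and $b_*$ large enough, uniformly in $T,M\le\infty$,*

$$\int|\mathrm{rd}(o)|\,m_v(do)\le\frac1{10},\qquad\int\mathrm{size}(o)^3\,m_v(do)\le1 .$$

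*One can draw from the sub-probability measure $m_v$, returning a blank with the remaining probability, in at most $C_f(1+\mathrm{size})$ operations on average.*

*Proof* Let $m^0$ be the intensity of the objects located at site $0$, and set $\hat m=|\mathrm{rd}|\,e^{|\mathrm{wr}|}m^0$. Draw from $\hat m$, choose a uniform entry of the read list, and translate the object so that this entry is $v$. Keep the result with probability equal to the reciprocal of the multiplicity of $v$ in the list. By translation invariance of $m$, this produces $m_v$.

Since $|\mathrm{rd}|\le C\,\mathrm{size}$, it suffices to make $\int\mathrm{size}^4e^{|\mathrm{wr}|}\,dm^0$ small. Objects of the first kind contribute at most

$$C\int_0^\infty\tau^{-20}\Lambda^{16}dt\ \sum_{n,l}2^{-3(n+l)/5}\le C\lambda^{20}.$$

For an exceedance, $|\mathrm{wr}|\le C|r|^{3/2}$, and the fourth moment of the size given $r$ is at most a fixed power of $|r|$. Apart from the extra coordinates, a site holds at most $2^{3i+h}$ coordinates of level $i$ and generation $h$. Exceedances therefore contribute at most

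$$C\sum_{i,h}2^{3i+h}\exp\big\{-\tfrac14(2^i/\lambda)^{1/20}2^{h/4}\big\}+Cd\,e^{-b_*^2/4}.$$

Both contributions are as small as required when $\lambda$ is small and $b_*$ is large.

It remains to draw from $\hat m$. For the first kind, $(t,x,n,l)$ has an explicit density.

For an exceedance, $|\mathrm{rd}|$ is $|\mathrm{wr}|$ plus a sum over a Poisson process. By the Palm formula, weighting by $|\mathrm{rd}|$ gives two terms. In the first, the process of tests is unchanged. In the second, one extra test is added, weighted by the length of its list. In both, $(\alpha,r)$ and the parameters of any extra test have an explicit density.

For small $\lambda$ and large $b_*$, these densities are dominated by a probability mixture of products of uniform, exponential and geometric laws, with $|r|-b_\alpha$ exponential. One rejection step therefore gives either the parameters or a blank. The plans and the remaining tests are drawn afterwards. □

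## 4 The Exact Algorithm in Infinite Volume

### 4.1 A Local Rejection Sampler

The following procedure takes a site $v\in\mathbb D$. It returns a finite set $\mathbb E\subset\mathbb D$ containing $v$, together with a configuration on $\mathbb E$. Each return to step 1 discards the current trial. Individual base values are drawn only when first needed.

**Reveal$(v,\mathbb D)$**

1. Set $\mathcal K=\emptyset$ and mark the site $v$.
2. While there is a marked site which has not been processed, process the lexicographically first one, $v'$, as follows. Draw a Poisson(1) number of candidates from $m_{v'}$. If a candidate is blank, reads a site outside $\mathbb D$, or reads a previously processed site, go to 1. Otherwise add the candidates to $\mathcal K$ and mark the sites they write.
3. Let $\mathbb B$ be the set of marked sites. Continue with probability $\exp\{|\mathbb B|-1-\sum_{o\in\mathcal K}|\mathrm{wr}(o)|\}$, and otherwise go to 1.
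4. Set $\mathbb D'=\mathbb D\setminus\{v\}$. While an object of $\mathcal K$ reads some $v'\in\mathbb D'$, call Reveal$(v',\mathbb D')$ and remove the returned set from $\mathbb D'$.
5. Take fresh base values at $v$. If an object returned in step 4 reads a site of $\mathbb B$, or an object of $\mathcal K$ fails, go to 1. Otherwise return $\mathbb E=\mathbb D\setminus\mathbb D'$, with its base values, $\mathcal K$ and the objects returned in step 4.

Let $\mathcal N$ be the number of trials and candidates plus the total size of all objects drawn. This includes recursive calls and discarded trials.

**Proposition 6**

1. *For $M<\infty$, the returned configuration, completed by a conditionally independent draw from $\mu_{\mathbb D\setminus\mathbb E}$, has law $\mu_{\mathbb D}$.*
2. *For all $T,M\le\infty$ and all $\mathbb D$, we have $\mathrm E[\mathcal N^3]\le C$.*

*Proof* We begin with part 2. A trial which draws no candidate at $v$ always succeeds, and this has probability $e^{-1}$.

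Dominate the procedure by one which runs trials until this event occurs. In it no trial is abandoned, every entry of every write list is processed, and every entry of every read list causes a recursive call. By Proposition 5, the processed sites of one trial form a Galton–Watson tree with mean offspring at most $1/10$. The trial makes on average at most $1/9$ recursive calls.

By Wald's identity, the calls themselves form a Galton–Watson tree with mean offspring at most $e/9<1$. The offspring numbers and sizes have bounded third moments. The same is then true of their totals over these subcritical trees.

We prove part 1 by induction on $|\mathbb D|$. Given a configuration on $\mathbb D$, let its *cluster* be the smallest set $\mathcal K$ of its objects which contains every object that reads $v$ or a site written by a member of $\mathcal K$. Let $\mathbb B$ consist of $v$ and the sites written by $\mathcal K$.

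The other objects read no site of $\mathbb B$. By (L), whether they fail depends neither on $\mathcal K$ nor on the base values at $v$. Write $\pi$ for the configuration on $\mathbb D\setminus\{v\}$ which they form, and $\rho$ for the law of the base values at $v$. The density formula for a finite Poisson process gives

$$\mu_{\mathbb D}\ \propto\ \Big(\prod_{o\in\mathcal K}m(do)\Big)\otimes\rho\otimes\mu_{\mathbb D\setminus\{v\}}(d\pi)\ \ \mathbb I[\pi\text{ reads no site of }\mathbb B]\ \mathbb I[\text{no object of }\mathcal K\text{ fails}]. \tag{19}$$

Step 2 can produce any given cluster in exactly one way, since each object must appear at the first processed site it reads. The density of this outcome is

$$e^{-|\mathbb B|}\prod_{o\in\mathcal K}e^{|\mathrm{wr}(o)|}m(do).$$

After step 3 it is $e^{-1}\prod_{o\in\mathcal K}m(do)$.

By the induction hypothesis, step 4 reveals part of a draw $\pi\sim\mu_{\mathbb D\setminus\{v\}}$, whose remainder has conditional law $\mu_{\mathbb D'}$. Objects in the remainder neither read nor write any site read by $\mathcal K$. Hence both indicators in Eq. 19 are determined by the revealed part.

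Step 5 is therefore rejection sampling for Eq. 19, and it leaves the conditional law of the remainder unchanged. □

### 4.2 The Algorithm

We now set $T=M=\infty$. The plans and objects are those already defined, and the factors are evaluated with the kernels on $\mathbf R^3$. To *reveal* a site is to call Reveal in the set of sites not yet returned. That set is stored through its finite complement.

**Exact Algorithm for $\Phi^4_3$**

1. Start with all of $\mathbf Z^3$ unrevealed. Reveal the origin and read off $r^*(0)$.
2. Draw tests for $H$, with Poisson intensity $4\bar K2^{-n-l}$, where $\bar K=C_f\,r^*(0)^2$.
3. Reveal every site which these tests read.
4. If none of these tests fails, output $y$. Otherwise discard everything and go to 1.

*Proof of Theorem 1* **Cost.** We first check that the deterministic quantities can be evaluated. The kernel factors and the $\psi_\alpha$ are formed from explicit numbers and values $\langle x\rangle^6K(x)$, where $\hat K$ can be evaluated and lies in a bounded subset of $C_c^\infty$.

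Fix a small exponent $\epsilon_0>0$. For accuracy $\varepsilon$, put $R=C_f\varepsilon^{-\epsilon_0}$. If $|x|>R$, return zero. Otherwise use the Riemann sum for the Fourier integral with mesh $\pi/(2R)$. By Poisson summation, its error is at most $\sum_{v\ne0}|K(x+4Rv)|$. Rapid decay gives the required accuracy in both cases, at cost $C_fR^3$.

By the count following Eq. 18, a test therefore needs at most $C_f$ times its size, times one plus the total size of the exceedances it sees, in evaluations and look-ups.

Let $\mathcal N_{\rm tot}$ be the sum of $\mathcal N$ over all calls in one pass through steps 1–4, plus the sizes of the tests for $H$. Even if look-ups use linear search, the pass has expected cost at most $C_f\mathrm E[\mathcal N_{\rm tot}^3]$.

If $\mathcal N_0$ is the contribution of step 1, then $r^*(0)^2\le\mathcal N_0$. Given step 1, the rest is dominated by a sum of a Poisson$(C_f\mathcal N_0)$ number of independent terms. Each has a finite third moment, by Proposition 6 and because $\sum_{n,l}2^{-n-l}2^{3(n+l)/10}<\infty$. Thus $\mathrm E[\mathcal N_{\rm tot}^3]<\infty$.

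A pass succeeds with positive probability, since step 2 may draw no tests. Passes are independent and identically distributed, so the total expected cost is finite.

**Exactness.** The same procedure is defined for finite $T$ and $M$. In that case, by Propositions 4 and 6, steps 1 and 3 reveal part of a draw from the Gaussian law weighted by $\exp\{-\iint(K^{\rm s}+K^{\rm l})\}$. Step 4 accepts with conditional probability $e^{-H}$. By Theorem 2, the output has the law of $\phi(f)$ under $\nu_{T,M}$.

This conclusion holds for any numerical approximations within the prescribed errors. The kernel factors and the $\psi_\alpha$ converge pointwise as $T,M\to\infty$. We may therefore choose their approximations for finite $T,M$ to converge to those used for $T=M=\infty$.

Run all these procedures with the same random inputs, representing torus sites in $[-M/2,M/2)^3$. The run with $T=M=\infty$ is a.s. finite. For large $M$, reduction modulo $M$ identifies none of the sites in this run and changes none of the distances it uses.

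Its finitely many failure probabilities are the limits of their counterparts, and a.s. none of them equals the corresponding uniform variable. Hence, almost surely, all runs with $T$ and $M$ sufficiently large make the same decisions and return the same $y$.

The output laws therefore converge in total variation. The limiting output has a density, because each component is selected from countably many draws with jointly continuous laws. The linear normalisation on the torus tends to the identity, so it does not affect this convergence. This argument does not use (C₂).

**The limiting measure.** Apply Theorem 2 with no test functions. Proposition 6 gives $\mathrm E|\xi_\alpha|\le b_\alpha+C$ under the conditioned law, and Proposition 2 gives $|Y^0_T|\le C$. At integer times only generation zero contributes to Eq. 3. Thus every Schwartz function $f$ satisfies

$$\int|\phi(f)|\,d\nu_{T,M}\le C\|f\|_{L^1}+C\lambda^{-1/40}\sum_{i\ge0}2^{2i}\sup_x\langle x\rangle^4|a_i*f(x)| .$$

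The right side, computed on $\mathbf R^3$, is a continuous seminorm on $\mathcal S(\mathbf R^3)$.

The characteristic functionals of the $\nu_{T,M}$ are therefore equicontinuous. They converge on the dense set of functions satisfying (C₁), so they converge everywhere to a continuous limit. By Minlos' theorem, this limit is the characteristic functional of a probability measure $\nu$. The output of the algorithm has the law of $\phi(f)$ under $\nu$. □

## 5 Discussion

We have extended the Wiener–Poisson factorisation from a diffusion on an interval to a weakly coupled field on $\mathbf R^3$. Each of the three obstacles in Section 1 has its own remedy. A drift in the scale variable absorbs the singularity with respect to the free field. A rising truncation level turns the positivity of the quartic term into a non-negative killing rate. The local sampler replaces the global acceptance test. It needs exponential moments only for the sites which an object writes, and these are supplied by Gaussian tails.

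Theorem 1 establishes that exact simulation is possible, but the algorithm is not a practical one. We have not optimised any exponent, and the threshold $\lambda_0$ given by the proof is extremely small. By Proposition 6, revealing $N$ sites generates objects of expected total size $O(N)$. However, the final test for $H$ is global in the test functions, and we claim no polynomial bound in their number or bandwidth.

Two restrictions are used in an essential way. The test functions must be band-limited, so that their values are settled at a finite scale. The coupling must be small, so that the recursion is subcritical. It would be of interest to allow compactly supported test functions, and to reach the whole high-temperature phase.

## References

- K. Anand, and M. Jerrum, "Perfect sampling in infinite spin systems via strong spatial mixing," *SIAM Journal on Computing* vol. 51 pp. 1280–1295, 2022.
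- N. Barashkov, and M. Gubinelli, "The $\Phi^4_3$ measure via Girsanov's theorem," *Electronic Journal of Probability* vol. 26, 2021.
- G. Benfatto, M. Cassandro, G. Gallavotti, F. Nicolò, E. Olivieri, E. Presutti, and E. Scacciatelli, "Ultraviolet stability in Euclidean scalar field theories," *Communications in Mathematical Physics* vol. 71 pp. 95–130, 1980.
- A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "A factorisation of diffusion measure and finite sample path constructions," *Methodology and Computing in Applied Probability* vol. 10 pp. 85–104, 2008.
- A. Beskos, and G. O. Roberts, "Exact simulation of diffusions," *Annals of Applied Probability* vol. 15 pp. 2422–2444, 2005.
- J. Blanchet, X. Chen, and J. Dong, "ε-strong simulation for multidimensional stochastic differential equations via rough path analysis," *Annals of Applied Probability* vol. 27 pp. 275–336, 2017.
- J. Blanchet, J. Jin, and H. Liu, "Exact simulation of multivariate diffusions and bridges," arXiv:2610.11330, 2026.
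- J. Blanchet, and F. Zhang, "Exact simulation for multivariate Itô diffusions," *Advances in Applied Probability* vol. 52 pp. 1003–1034, 2020.
- P. Duch, M. Gubinelli, and P. Rinaldi, "Parabolic stochastic quantisation of the fractional $\Phi^4_3$ model in the full subcritical regime," arXiv:2303.18112, 2023.
- J. Feldman, and K. Osterwalder, "The Wightman axioms and the mass gap for weakly coupled $(\varphi^4)_3$ quantum field theories," *Annals of Physics* vol. 97 pp. 80–135, 1976.
- R. Fernández, P. A. Ferrari, and N. L. Garcia, "Perfect simulation for interacting point processes, loss networks and Ising models," *Stochastic Processes and their Applications* vol. 102 pp. 63–88, 2002.
- M. Gubinelli, and S.-J. Meyer, "The FBSDE approach to sine-Gordon up to 6π," arXiv:2401.13648, 2024.
- M. Hairer, and K. Matetski, "Discretisations of rough stochastic PDEs," *Annals of Probability* vol. 46 pp. 1651–1709, 2018.
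- P. Henry-Labordère, X. Tan, and N. Touzi, "A numerical algorithm for a class of BSDEs via the branching process," *Stochastic Processes and their Applications* vol. 124 pp. 1112–1140, 2014.
- M. Huber, *Perfect Simulation*, CRC Press: Boca Raton, 2016.
- J. Magnen, and R. Sénéor, "The infinite volume limit of the $\varphi^4_3$ model," *Annales de l'Institut Henri Poincaré A* vol. 24 pp. 95–159, 1976.
- J. Polchinski, "Renormalization and effective Lagrangians," *Nuclear Physics B* vol. 231 pp. 269–295, 1984.
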